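# The Γ-closure of vectorial supremal functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the closure under Γ-convergence of the functionals $\operatorname*{ess\,sup}_{x\in\Omega} f(x,Du(x))$ with $\alpha|\xi|\le f(x,\xi)\le\beta|\xi|$. Here $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $u\in W^{1,\infty}(\Omega,\mathbb R^N)$, $n,N\ge2$, $0<\alpha<\beta$, and $|\cdot|$ is the operator norm. The closure consists of *all* lower semicontinuous functionals which satisfy the same bounds and are invariant under addition of constants. Each of them also agrees on $C^1$ maps with the relaxation of a single Carathéodory supremal functional, with an arbitrarily small loss in the bounds. Finally, we construct a Lipschitz periodic supremand with quasiconvex sublevel sets for which the homogenized Γ-limit does not exist. The main tool is a rigidity property of piecewise isometric maps.

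## 1 Introduction

Variational problems in which the worst pointwise value of a quantity matters lead to supremal functionals

$$F(u)=\operatorname*{ess\,sup}_{x\in\Omega}f(x,Du(x)),\tag{1.1}$$

where $\Omega\subset\mathbb R^n$ and $u\in W^{1,\infty}(\Omega,\mathbb R^N)$. Their lower semicontinuity was studied by Barron, Jensen and Wang [3]. To treat fine mixtures of materials, or problems without minimizers, one also needs to know their Γ-limits and their relaxations. For integral functionals with standard growth these are again integral functionals, and periodic homogenization always produces a limit (see [4]).

Briani and Prinari [7] developed the corresponding theory for $\operatorname*{ess\,sup}f_k(x,u(x))$, which covers (1.1) when $n=1$. The Γ-limit is supremal, and they compute it through the level convex duality of Volle [20]. They left open the representation of Γ-limits and relaxations of (1.1) for general $n$ and $N$.

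In the scalar case $N=1$ a good deal of structure is now known to survive. Garroni, Ponsiglione and Prinari [11] proved that the closure of the 1-homogeneous functionals consists of the difference quotients associated with geodesic distances, which need not be supremal. Gelli and Prinari [12] proved that relaxed functionals are level convex under a mild hypothesis. Periodic homogenization was treated in [6]. In the vectorial case, relaxation [19] and homogenization [10] were obtained for certain classes of level convex supremands. Without convexity, [10] computes the limit obtained by first homogenizing the $L^p$ approximations and then letting $p\to\infty$.

In this paper we answer the question of [7] for $n,N\ge2$. Fix $0<\alpha<\beta$ and consider supremands with $\alpha|\xi|\le f\le\beta|\xi|$, in the operator norm. Any Γ-limit $G$ is lower semicontinuous, satisfies $G(u+c)=G(u)$ for constant $c$, and lies between $\alpha\|Du\|_\infty$ and $\beta\|Du\|_\infty$. Our main result (Theorem 3.1) is that **every functional with these three properties is a Γ-limit**. The approximating supremands can be taken Lipschitz continuous with quasiconvex sublevel sets, so that each approximating functional is itself lower semicontinuous. Thus no locality or convexity property holds for all Γ-limits, however close $\beta/\alpha$ is to 1. The statement is false if $n=1$ or $N=1$.

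Relaxation is almost as flexible. Each such $G$ agrees on all $C^1$ maps with the relaxation of one Carathéodory functional whose bounds are arbitrarily close to $\alpha$ and $\beta$ (Theorem 3.2). Equality on all Lipschitz maps is in general impossible. Periodicity does not restore the classical picture either: for a suitable periodic supremand, again Lipschitz with quasiconvex sublevel sets, the functionals $\operatorname*{ess\,sup}f(x/\varepsilon,Du)$ have no Γ-limit as $\varepsilon\to0$ (Theorem 4.1).

The closest precedent we know for Theorem 3.1 is the theorem of Camar-Eddine and Seppecher [8] on the closure of the quadratic functionals of elasticity, which requires unbounded contrast. Our mechanism is different. We approximate finitely many given maps by piecewise isometries, each multiplied by a different factor, and we make the supremand small along their gradients. The different factors prevent a competitor from switching between these maps.

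The approximation rests on a theorem of Krat and Akopyan [15, 1], which builds on Brehm [5]. The rigidity is an instance of incompatibility in the sense of Ball and James [2]; see [13] for the general planar theory. We prove the case we need directly, using a cone condition familiar from δ-monotone maps [14]. Theorem 3.2 borrows the dense network of lines used in scalar counterexamples such as those of [11]. Theorem 4.1 encodes a Wang tiling [21] built on the rule of Ledrappier [16].

Section 2 contains the approximation and rigidity results, and Section 3 the closure and relaxation theorems. Section 4 gives two examples and the counterexample to homogenization. Our supremands depend on $x$ and are not positively homogeneous. We do not determine the closure of the autonomous class or of the 1-homogeneous class.

## 2 Folded maps: basic properties and rigidity

We first fix the notation and construct the approximating maps. We then prove that they are rigid.

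**Notation.** Unless otherwise stated, $n,N\ge2$ and $\Omega\subset\mathbb R^n$ is bounded, open and connected, with Lipschitz boundary. For $\xi\in\mathbb M:=\mathbb R^{N\times n}$, we denote by $|\xi|$ the largest singular value and by $\sigma_2(\xi)$ the second largest. The closed ball of $\mathbb M$ with centre $Q$ and radius $r$ is $\mathbb B(Q,r)$, and $\mathbb B_r:=\mathbb B(0,r)$. On $\overline\Omega\times\mathbb M$ we use the distance $|x-x'|+|\xi-\xi'|$.

We endow $X:=W^{1,\infty}(\Omega,\mathbb R^N)$ with the uniform convergence and set
$$L(u):=\operatorname*{ess\,sup}_\Omega|Du|.$$
The functional $L$ is lower semicontinuous, and its sublevel sets are compact modulo constants. All our functionals dominate a multiple of $L$, so weak* convergence would give the same Γ-limits and relaxations. For these notions see [9].

A *supremand* is a Borel function $f:\Omega\times\mathbb M\to[0,+\infty)$. It represents the functional (1.1). Given $0<\alpha<\beta$, we consider the hypothesis

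**(Hf)** $\ \alpha|\xi|\le f(x,\xi)\le\beta|\xi|$ for all $(x,\xi)$.

**Definition 2.1** *The quasiconvex hull $K^{qc}$ of a compact set $K\subset\mathbb M$ is the set of $\xi$ such that $\varphi(\xi)\le\max_K\varphi$ for every Morrey quasiconvex $\varphi:\mathbb M\to\mathbb R$. The set $K$ is quasiconvex if $K=K^{qc}$. A supremand is level quasiconvex if all the sets $\{f(x,\cdot)\le\lambda\}$, $\lambda\ge0$, are compact and quasiconvex.*

The hull is monotone, commutes with translations and lies in the convex hull. Hulls are quasiconvex, and so are intersections of quasiconvex sets. We use two more standard facts (see [18, Section 4]).

**(Q1)** If $\xi\in K^{qc}$, there are equi-Lipschitz maps $u_h$ on a ball which converge uniformly to $x\mapsto\xi x$ and satisfy $\operatorname{dist}(Du_h,K)\to0$ in measure.

**(Q2)** If $u_h\to u$ uniformly on an open set and $Du_h\in K$ a.e., then $Du\in K^{qc}$ a.e.

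**Proposition 2.2** *Let $f$ be Lipschitz and satisfy* **(Hf)**. *Then*
$$\hat f(x,\xi):=\inf\big\{\lambda\ge0:\ \xi\in\{f(x,\cdot)\le\lambda\}^{qc}\big\}$$
*is Lipschitz and level quasiconvex, satisfies* **(Hf)**, *and $\hat f\le f$. Moreover, a Lipschitz level quasiconvex supremand represents a lower semicontinuous functional.*

**Proof.** Put $K^\lambda(x)=\{f(x,\cdot)\le\lambda\}$ and let $M$ be the Lipschitz constant of $f$. The bounds follow from $K^\lambda(x)\subset K^\lambda(x)^{qc}\subset\mathbb B_{\lambda/\alpha}$. The inclusion
$$K^\lambda(x)+\zeta\subset K^{\lambda+M|x-x'|+M|\zeta|}(x')$$
passes to the hulls, so $\hat f$ is Lipschitz. Its sublevel sets $\bigcap_{\lambda'>\lambda}K^{\lambda'}(x)^{qc}$ are quasiconvex.

Suppose now that $f$ itself is level quasiconvex, that $u_h\to u$, and that $F(u_h)\le\lambda$. Within distance $\delta$ of a point $x_0$ we have $Du_h\in K^{\lambda+M\delta}(x_0)$. By (Q2) the same holds for $Du$, so $f(x,Du)\le\lambda+2M\delta$ there. Since $x_0$ and $\delta$ are arbitrary, $F(u)\le\lambda$. □

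We call a map *piecewise affine* if it is continuous, and affine on each simplex of a finite triangulation of a polyhedron containing $\overline\Omega$.

**Theorem 2.3** (Krat [15], Akopyan [1]; see [17, Theorem 2.6].) *Let $P$ be a finite connected $n$-dimensional simplicial complex whose simplices carry Euclidean metrics agreeing on common faces. Give $P$ the induced length metric, and let $N\ge n$. Then every 1-Lipschitz map $P\to\mathbb R^N$ is a uniform limit of continuous maps, each of which is affine and isometric on the simplices of some subdivision of $P$.*

**Proposition 2.4** *Let $v\in X$, $\varepsilon>0$, and $\rho\in C(\overline\Omega)$ with $\min\rho>L(v)$. There is a piecewise affine map $w$ such that $\|w-v\|_\infty\le\varepsilon$ and*
$$\rho-\varepsilon\le\sigma_2(Dw)\le|Dw|\le\rho+\varepsilon\quad\text{a.e. in }\Omega .$$
*If $\rho$ is constant, we can require $\sigma_2(Dw)=|Dw|=\rho$ a.e.*

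**Proof.** We may assume that $v$ is smooth on $\mathbb R^n$ and that $|Dv|<\rho$ on $\overline\Omega$. Indeed, take a partition of unity $(\phi_j)$ subordinate to Lipschitz charts, and let $v_j$ be a mollified inward translate of $v$ in the $j$-th chart. Then $\sum\phi_jv_j$ is close to $v$, and its gradient $\sum\phi_jDv_j+\sum(v_j-v)\otimes\nabla\phi_j$ has norm at most $L(v)+o(1)$. Extend $\rho$ continuously to $\mathbb R^n$.

Take the standard triangulation of the cubic grid of mesh $\delta$, and let $P$ be the union of the closed simplices which meet $\overline\Omega$. Give each edge $[p,p']$ the length $\rho(\frac{p+p'}2)|p-p'|$. On each simplex $T$ these lengths determine a unique quadratic form $g_T$, and the forms agree on common faces.

There are finitely many shapes of simplices. Hence $g_T=\rho(x)^2I+o(1)$ as $\delta\to0$, uniformly in $T$ and $x\in T$, with no error if $\rho$ is constant. For small $\delta$ the forms are therefore positive definite, and $v$ is 1-Lipschitz for the resulting metric.

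If $N\ge n$, Theorem 2.3 gives a map $w$ close to $v$ with $Dw^TDw=g_T$ a.e. in $T$, and we are done. If $N<n$, regard $v$ as a map into $\mathbb R^n$, apply the theorem, and compose with the orthogonal projection $\pi$ onto $\mathbb R^N$. This suffices: if all singular values of a square matrix $\xi$ lie in an interval, so do the $N$ singular values of $\pi\xi$. □

We turn to rigidity, which comes from a planar inequality.

**Lemma 2.5** *Let $0<t\le1$ and $\varepsilon=10^{-4}t^3$. Let $\mathcal C$ be the set of $2\times2$ matrices $A$ such that*
$$t|Ae|\le3\,e\cdot Ae\ \text{ for all unit vectors }e,\qquad\det A\ge t\big(\tfrac12\operatorname{tr}A-3\varepsilon\big).\tag{2.1}$$
*Let $g$ be a Lipschitz map from a disc $D\subset\mathbb R^2$ to $\mathbb R^2$ with $Dg\in\mathcal C$ a.e., and let $\mu$ be the mean of $\frac12\operatorname{div}g$ over $D$. Then*
$$\mu\le3\varepsilon+36\pi t^{-3}\mu^2.\tag{2.2}$$
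*This inequality is false for $\mu=10\varepsilon$.*

**Proof.** Let $R$ be the radius of $D$. We claim that the first condition in (2.1) implies
$$\int_D\det Dg\le(6\pi R\mu/t)^2 .$$
That condition is convex. By mollifying on smaller discs we may therefore assume that $g$ is smooth up to the boundary.

Let $e$ and $\nu$ be the unit tangent and the outer normal of $\partial D$, so that $\partial_se=-\nu/R$. Then
$$\int_{\partial D}e\cdot\partial_sg\,ds=\frac1R\int_{\partial D}g\cdot\nu\,ds=2\pi R\mu .$$
Hence $\ell:=\int_{\partial D}|\partial_sg|\,ds\le6\pi R\mu/t$. For any $y_0\in\partial D$,
$$\int_D\det Dg=\int_{\partial D}\big(g^1-g^1(y_0)\big)\,\partial_sg^2\,ds\le\ell^2,$$
which proves the claim.

Integrating the second condition in (2.1) now gives (2.2). For $\mu=10\varepsilon$, the right side of (2.2) equals $(3+0.36\pi)\varepsilon<10\varepsilon$. □

The conditions (2.1) involve only convex functions and the determinant. They are therefore inherited by the uniform limit of equi-Lipschitz maps whose gradients approach $\mathcal C$ in measure.

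**Proposition 2.6** *Let $Q\in\mathbb M$, $0\le r<\sigma:=\sigma_2(Q)$ and $0\le\eta\le10^{-4}(\sigma-r)^3\sigma^{-2}$. Set $K_1=\mathbb B(Q,\eta)$ and $K_2=\mathbb B_r$. Let $u_h$ be equi-Lipschitz maps on a ball $B$ which converge uniformly to $u$, and suppose that*
$$\omega_h:=\operatorname{dist}(Du_h,K_1\cup K_2)\to0\quad\text{in measure.}$$
*Then $\operatorname{dist}(Du_h,K_j)\to0$ in measure, either for $j=1$ or for $j=2$.*

**Proof.** The singular value decomposition gives a linear isometry $E:\mathbb R^2\to\mathbb R^n$ and a linear map $\Pi:\mathbb R^N\to\mathbb R^2$ with $\Pi QE=I$ and $|\Pi|=1/\sigma$. Put $t=1-r/\sigma$, take $\varepsilon$ and $\mathcal C$ from Lemma 2.5, and define
$$A(\xi)=(1+2\varepsilon)I-\Pi\xi E,\qquad\theta(\xi)=\tfrac12\operatorname{tr}A(\xi).$$

On $K_1$ we have $|A-2\varepsilon I|\le\varepsilon$. Hence $e\cdot Ae\ge\varepsilon$, $|A|\le3\varepsilon$ and $\det A\ge0$. On $K_2$ we have $|A-(1+2\varepsilon)I|\le1-t$. Hence $e\cdot Ae\ge t$, $|A|\le3$ and $\det A\ge\det\frac{A+A^T}2\ge t\theta$. It follows that
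$$A(K_1\cup K_2)\subset\mathcal C,\qquad\theta\le3\varepsilon\text{ on }K_1,\qquad\theta\ge t>10\varepsilon\text{ on }K_2.\tag{2.3}$$

Let $v$ be Lipschitz, $x\in B$ and $0<R<\operatorname{dist}(x,\partial B)$. Denote by $\mu_v(x,R)$ the mean of $\frac12\operatorname{div}g$ over the disc $D_R=\{|y|<R\}$, where
$$g(y)=(1+2\varepsilon)y-\Pi v(x+Ey).$$
This mean is a boundary integral. It is therefore continuous in $(x,R)$, and continuous under uniform convergence of $v$. By Fubini's theorem, for a.e. $x$ we have $Dg(y)=A(Dv(x+Ey))$ for a.e. $y$, and $\mu_v(x,R)\to\theta(Dv(x))$ as $R\to0$.

By the observation after Lemma 2.5, $A(Du)\in\mathcal C$ a.e. So $\mu_u(x,R)$ satisfies (2.2) for a.e. $x$, and then for all $x$ by continuity. The admissible pairs $(x,R)$ form a convex set. Thus $\mu_u-10\varepsilon$ has a constant nonzero sign.

Next, there is $\gamma>0$ such that, for all $h$, a.e. $x$ and all admissible $R$,
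$$\frac1{\pi R^2}\int_{D_R}\omega_h(x+Ey)\,dy\le\gamma\quad\Longrightarrow\quad\mu_{u_h}(x,R)\ne10\varepsilon.\tag{2.4}$$
Otherwise, rescaling the discs gives equi-Lipschitz maps $g_j$ on $D_1$ such that $\operatorname{dist}(Dg_j,\mathcal C)\to0$ in $L^1$ and $\frac12\operatorname{div}g_j$ has mean $10\varepsilon$. After adding constants, a subsequence converges to a map which contradicts Lemma 2.5.

Fix a ball $B'\Subset B$ and $0<R_0<\operatorname{dist}(B',\partial B)$. Let $\omega_h^*(x)$ be the supremum over $R\le R_0$ of the averages in (2.4). The Hardy–Littlewood theorem, applied on each plane, gives
$$\|\omega_h^*\|_{L^2(B')}\le C\|\omega_h\|_{L^2(B)}\to0 .$$

For large $h$, the function $\mu_{u_h}(\cdot,R_0)-10\varepsilon$ has on $B'$ the sign of $\mu_u-10\varepsilon$. At a.e. point where $\omega_h^*\le\gamma$, (2.4) shows that this sign persists for all $R\le R_0$. Let $R\to0$. If the sign is negative, then $\theta(Du_h)\le10\varepsilon$ on $B'$ outside sets of vanishing measure. If it is positive, then $\theta(Du_h)\ge10\varepsilon$ outside such sets. Since $B'$ is arbitrary, (2.3) gives the conclusion. □

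**Corollary 2.7** *Let $Q_1,\dots,Q_m$ satisfy $\sigma_2(Q_i)=|Q_i|=\rho_i$, where $\rho_1>\dots>\rho_m>r\ge0$. For all sufficiently small $\eta\ge0$, the set*
$$K_\eta=\mathbb B_{r+\eta}\cup\bigcup_i\mathbb B(Q_i,\eta)$$
*has the following property. If equi-Lipschitz maps $u_h$ converge uniformly to $u$ on a ball and $\operatorname{dist}(Du_h,K_\eta)\to0$ in measure, then $Du\in K_\eta$ a.e. In particular, $K_\eta$ is quasiconvex.*

**Proof.** Put $\rho_{m+1}=r$. Apply Proposition 2.6 to $\mathbb B(Q_1,\eta)$ and to $\mathbb B_{\rho_2+\eta}$, which contains the rest of $K_\eta$. Either $Du_h$ approaches $\mathbb B(Q_1,\eta)$ in measure, or we can discard this ball and repeat the argument. We find that $Du_h$ approaches a single one of the balls forming $K_\eta$. That ball is convex, so it contains $Du$ a.e. The last assertion follows from (Q1). □

The next result carries this dichotomy across the folds of a piecewise affine map.

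**Proposition 2.8** *Let $w$ be piecewise affine, let $a\in C(\overline\Omega)$ be nonnegative, and suppose that $\sigma_2(Dw)\ge a+2\gamma$ a.e. for some $\gamma>0$. Let $0\le\eta\le10^{-4}\gamma^3L(w)^{-2}$. Let $W\subset\Omega$ be open and connected, and let $u\in X$. Suppose that, at a.e. point of $W$,*
$$|Du-Dw|\le\eta\qquad\text{or}\qquad|Du|\le a .$$
*Then one of these two inequalities holds a.e. in $W$.*

**Proof.** Note that $\eta<\gamma$, so the two inequalities exclude each other. Say that a point of $W$ is of type I, or of type II, if the first, or the second, inequality holds a.e. near it. The two types form disjoint open sets.

Let $x_0\in W$ be interior to a simplex on which $Dw=Q$. Near $x_0$ we have $a\le r:=a(x_0)+\gamma$, and $\sigma_2(Q)\ge r+\gamma$. Proposition 2.6, applied to the constant sequence $u$, shows that $x_0$ has a type.

Now let $x_0\in W$ be in the relative interior of an $(n-1)$-dimensional face. The face divides a small ball around $x_0$ into two halves, and each half has a single type by connectedness. Suppose that one half, where $Dw=Q$, has type I and that the other has type II.

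The plane spanned by the first two right singular vectors of $Q$ contains a unit vector $e$ parallel to the face, and $|Qe|\ge\sigma_2(Q)$. Estimating the increment of $u$ along the face from both sides gives, for small $s>0$,
$$(\sigma_2(Q)-\eta)s\le|u(x_0+se)-u(x_0)|\le(a(x_0)+\gamma)s .$$
This contradicts $\eta<\gamma$. So $x_0$ has a type as well.

Removing the $(n-2)$-skeleton from $W$ leaves a connected open set of full measure. All its points have a type, hence the same type. □

**Theorem 2.9** *Let $w_1,\dots,w_m$ be piecewise affine, with $\sigma_2(Dw_i)=|Dw_i|=\rho_i$ a.e. for distinct constants $\rho_i$. Let $r\ge0$ and set*
$$K(x)=\mathbb B_r\cup\{Dw_1(x),\dots,Dw_m(x)\}.$$
*Let $K_h(x)$ be nonempty compact sets such that $\max_{\xi\in K_h(x)}\operatorname{dist}(\xi,K(x))\to0$ for a.e. $x$. Suppose that $u_h\to u$ in $X$, that $L(u_h)$ is bounded, and that $Du_h(x)\in K_h(x)^{qc}$ a.e. Then either $L(u)\le r$, or $u-w_i$ is constant for some $i$.*

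**Proof.** We may discard the indices with $\rho_i\le r$. By Corollary 2.7, all small closed neighbourhoods of $K(x)$ are quasiconvex. Hence $\operatorname{dist}(Du_h(x),K(x))\to0$ a.e. Apply the same corollary with $\eta=0$ on balls where all the $w_i$ are affine. This gives $Du(x)\in K(x)$ a.e.

If $L(u)>r$, choose $i$ with the largest $\rho_i$ among the indices for which $Du=Dw_i$ on a set of positive measure. At a.e. point, either $Du=Dw_i$ or $|Du|\le a$, for a constant $a<\rho_i$. Proposition 2.8 gives $Du=Dw_i$ a.e. □

## 3 Closure and relaxation results

We consider functionals $G:X\to[0,+\infty)$ which satisfy the following hypothesis.

**(HG)** $G$ is lower semicontinuous, $G(u+c)=G(u)$ for all $c\in\mathbb R^N$, and $\alpha L\le G\le\beta L$.

Our main result is the following.

**Theorem 3.1** *Let $n,N\ge2$ and $0<\alpha<\beta$. For $G:X\to[0,+\infty)$ the following conditions are equivalent:*

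*(a) $G$ satisfies* **(HG)***;*

*(b) $G$ is the Γ-limit of a sequence of supremal functionals whose supremands satisfy* **(Hf)***;*

*(c) $G$ is the Γ-limit of a sequence of lower semicontinuous supremal functionals whose supremands satisfy* **(Hf)** *and are Lipschitz and level quasiconvex.*

**Proof.** Clearly (c) implies (b). A Γ-limit is lower semicontinuous and inherits the invariance under constants. It also inherits the bounds, because $L$ is lower semicontinuous. So (b) implies (a).

Assume (a). The graph of $G$ is a subset of the separable metric space $C(\overline\Omega,\mathbb R^N)\times\mathbb R$. Choose $(v_i)\subset X$ such that the points $(v_i,G(v_i))$ are dense in this graph.

Fix $k\in\mathbb N$. For $i\le k$ choose distinct numbers $\rho_i\in(L(v_i),L(v_i)+1/k)$, and put
$$\lambda_i=G(v_i)+\alpha/k\ \ge\ \alpha\rho_i .$$
Proposition 2.4 gives piecewise affine maps $w_i$ with $\|w_i-v_i\|_\infty\le1/k$ and $\sigma_2(Dw_i)=|Dw_i|=\rho_i$. Let $\Gamma_i\subset\overline\Omega\times\mathbb M$ be the closure of the graph of $Dw_i$. For $M\ge\alpha$ define
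$$f_M(x,\xi)=\min\Big\{\beta|\xi|,\ \min_{i\le k}\big[\lambda_i+M\operatorname{dist}((x,\xi),\Gamma_i)\big]\Big\}.$$
This function is Lipschitz. It satisfies **(Hf)** because $\operatorname{dist}((x,\xi),\Gamma_i)\ge(|\xi|-\rho_i)^+$. Let $\hat F_M$ be the functional represented by $\hat f_M$. Then
$$\hat F_M(w_i)\le G(v_i)+\alpha/k\qquad(i\le k).\tag{3.1}$$

We claim that, for $M$ large, every $u$ with $\hat F_M(u)\le k$ admits $u'\in X$ such that
$$\|u'-u\|_\infty\le2/k,\qquad G(u')\le\hat F_M(u)+1/k.\tag{3.2}$$
Suppose not, and take counterexamples $u_h$ with $M_h\to\infty$. After adding constants and passing to a subsequence, $u_h\to u$ and $\hat F_{M_h}(u_h)\to\lambda$. Put $\lambda'=\lambda+1/(2k)$. For large $h$,
$$Du_h(x)\in K_h(x)^{qc}\ \text{ a.e.},\qquad\text{where }K_h(x)=\{f_{M_h}(x,\cdot)\le\lambda'\}.$$
If all the $w_i$ are affine near $x$, then $K_h(x)$ eventually lies within distance $\lambda'/M_h$ of
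$$\mathbb B_{\lambda'/\beta}\cup\{Dw_i(x):\lambda_i\le\lambda'\}.$$

Theorem 2.9 leaves two possibilities. If $\beta L(u)\le\lambda'$, set $u'=u$. If $u=w_i+c$ with $\lambda_i\le\lambda'$, set $u'=v_i+c$. In both cases $G(u')\le\lambda'$ and $\|u'-u\|_\infty\le1/k$. Thus $u'$ satisfies (3.2) for $u_h$ when $h$ is large. This contradiction proves the claim.

Fix such an $M$ and let $F_k=\hat F_M$. By Proposition 2.2, $F_k$ has the properties required in (c). It remains to prove Γ-convergence.

Let $u_k\to u$, with $F_k(u_k)$ bounded along a subsequence realizing the lower limit. Along this subsequence, (3.2) gives $u_k'\to u$, and
$$G(u)\le\liminf_kG(u_k')\le\liminf_kF_k(u_k).$$
Conversely, given $u$, choose $i(k)\le k$ such that $v_{i(k)}\to u$ and $G(v_{i(k)})\to G(u)$. Let $u_k$ be the map $w_{i(k)}$ constructed at stage $k$. Then $u_k\to u$, and (3.1) gives $\limsup_kF_k(u_k)\le G(u)$. □

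We now place all the stages of this construction in one supremand. We write $\overline F$ for the lower semicontinuous envelope of $F$ on $X$.

**Theorem 3.2** *Let $n,N\ge2$, let $G$ satisfy* **(HG)**, *and let $\kappa>1$. There is a Carathéodory supremand $f$ with*
$$\kappa^{-1}\alpha|\xi|\le f(x,\xi)\le\kappa\beta|\xi|$$
*such that $\overline F\le G$ on $X$, and $\overline F=G$ outside a countable union of sets*
$$\mathcal E_i=\{u\in X:L(u-w_i)\le\eta_i\},\qquad\eta_i\to0,$$
*none of which contains a map of class $C^1(\Omega)$. In particular, $\overline F=G$ on $X\cap C^1(\Omega,\mathbb R^N)$.*

There is a new difficulty. Infinitely many wells accumulate, and continuity forces $f$ to be small at their accumulation points too. We arrange these points on spheres whose radius depends on $x$ so irregularly that they create no new competitors. For this we need a lemma.

Let $(\ell_j)_{j\ge1}$ enumerate the lines through two points of $\mathbb Q^n$.

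**Lemma 3.3** *Let $W\subset\Omega$ be an open set containing every $\ell_j\cap\Omega$. Then $W$ is connected, and $L(u)=\operatorname*{ess\,sup}_W|Du|$ for all $u\in X$.*

**Proof.** Any two rational points of $\Omega$ are joined by a polygonal path in $\Omega$ with rational vertices. This path lies in $W$. Every component of $W$ contains a rational point, so $W$ is connected.

Suppose $|Du|\le b$ a.e. in $W$. Every segment $[p,p']\subset\Omega$ with rational endpoints has $W$ as a neighbourhood, so $|u(p)-u(p')|\le b|p-p'|$. By density this holds for all segments in $\Omega$. □

**Proof of Theorem 3.2.**

*Step 1. The radii.* Put $q=\sqrt\kappa$, $\delta=(q-1)/3$, $\alpha'=\alpha/q^2$ and $\beta'=q\beta$. Define
$$d_i(x)=\delta\min\Big\{1,\ \min_{j\le i}2^j\operatorname{dist}(x,\ell_j)\Big\},\qquad d=\inf_id_i .$$
The function $d$ is upper semicontinuous and vanishes on all the lines. The sets $\{x\in\Omega:2^j\operatorname{dist}(x,\ell_j)<1\}$ have summable measures, so $d>0$ a.e. by the Borel–Cantelli lemma. Applying Lemma 3.3 to the sets $\{d<\varepsilon\}$, we obtain for every $b>0$
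$$|Du|\le b(1+6d)\ \text{ a.e.}\quad\Longrightarrow\quad L(u)\le b.\tag{3.3}$$

For $i\ge1$ set
$$a_i=1+d_i+2^{-i}\delta,\qquad b_i=a_i+2^{-i}\delta,\qquad W_i=\{x\in\Omega:1+3d<a_i\}.$$
The functions $a_i,b_i$ are continuous and decrease to $1+d$. They satisfy
$$1<b_{i+1}\le a_i<b_i<q,\qquad b_i-1\le2(a_i-1).\tag{3.4}$$
The sets $W_i$ decrease with $i$, and Lemma 3.3 applies to each of them.

*Step 2. The wells.* Choose nonconstant maps $v_i$ such that the points $(v_i,G(v_i))$ are dense in the graph of $G$ over the nonconstant maps. Repeat each term infinitely often. Put $\lambda_i=G(v_i)$, and define $l_i\in\mathbb Z$ by
$$q^{l_i-1}\le L(v_i)<q^{l_i}.$$
Consider the shells
$$\Sigma_i(x)=\{\xi:\ q^{l_i}a_i(x)<|\xi|<q^{l_i}b_i(x)\}.$$
On $\Sigma_i(x)$ we have $q^{l_i}<|\xi|<q^{l_i+1}$, and hence
$$\alpha'|\xi|\le\alpha L(v_i)\le\lambda_i.\tag{3.5}$$

Apply Proposition 2.4 with $\rho=q^{l_i}(a_i+b_i)/2$. We obtain $w_i$ with $\|w_i-v_i\|_\infty\le1/i$, such that $\sigma_2(Dw_i)$ and $|Dw_i|$ lie between $q^{l_i}a_i$ and $q^{l_i}b_i$ with a uniform margin. Affine maps with gradients of norm at least $q^{l_i}$ cannot converge to $v_i$. So we may assume that $w_i$ is not affine on $\Omega$, and then $Dw_i$ jumps across some face inside $\Omega$.

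Choose $0<\eta_i\le1/i$ so small that:

- $\mathbb B(Dw_i(x),\eta_i)\subset\Sigma_i(x)$ off the faces of $w_i$;
- Proposition 2.8 applies with $w=w_i$, $a=q^{l_i}a_i$ and $\eta=\eta_i$;
- $2\eta_i$ is smaller than that jump.

The last condition ensures that $\mathcal E_i$ contains no $C^1$ map.

*Step 3. The supremand.* Let $Z$ be the null set formed by $\{d=0\}$ and the faces of all the $w_i$. For $x\in Z$ put $f(x,\xi)=\beta'|\xi|$.

Let $\psi:\mathbb R\to[0,1]$ be continuous, equal to 1 on $[1,2]$ and to 0 outside $(1/2,3)$. For $x\notin Z$ put $f_0(x,0)=0$ and
$$f_0(x,\xi)=\Big[\beta'-(\beta'-\alpha')\,\psi\Big(\frac{q^{-l}|\xi|-1}{d(x)}\Big)\Big]|\xi|\qquad\text{if }q^l<|\xi|\le q^{l+1},\ l\in\mathbb Z .$$
Since $1+3d\le q$, this function is continuous in $\xi$. For $i\ge1$ put
$$f_i(x,\xi)=\lambda_i+\beta'\Big(1+\frac{L(w_i)}{\eta_i}\Big)|\xi-Dw_i(x)|,$$
and let $f=\inf_{i\ge0}f_i$. By the choice of the slope,
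$$f_i(x,\xi)>\beta'|\xi|\qquad\text{if }|\xi-Dw_i(x)|>\eta_i.\tag{3.6}$$
Together with (3.5), this gives $\alpha'|\xi|\le f\le\beta'|\xi|$.

Fix $x\notin Z$. For large $i$ we have $1+d(x)<a_i(x)<b_i(x)\le1+2d(x)$. Hence $f_0(x,\xi)=\alpha'|\xi|$ on $\Sigma_i(x)$, and (3.5) and (3.6) give $f_i(x,\cdot)\ge f_0(x,\cdot)$. So $f(x,\cdot)$ is the minimum of finitely many continuous functions, and $f$ is Carathéodory.

*Step 4. Rigidity.* We claim that
$$F(u)\le\lambda<\beta L(u)\quad\Longrightarrow\quad u\in\mathcal E_i\ \text{ for some }i\text{ with }\lambda_i\le\lambda.\tag{3.7}$$
Define $l$ by $q^l<L(u)\le q^{l+1}$, and let $I=\{i:l_i=l,\ \lambda_i\le\lambda\}$. At a.e. point,
$$|Du|\le q^l(1+3d)\qquad\text{or}\qquad|Du-Dw_j|\le\eta_j\ \text{ for some }j\in I.\tag{3.8}$$
Indeed, if the first inequality fails, then
$$f_0(x,Du)=\beta'|Du|>\beta q^{l+1}>\lambda .$$
So $f_j(x,Du)\le\lambda$ for some $j\ge1$. Then $\lambda_j\le\lambda$, and (3.6) gives $|Du-Dw_j|\le\eta_j$. In particular $Du\in\Sigma_j(x)$, which forces $l_j=l$.

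For $j\in I$ let
$$E_j=\{x\in W_j:|Du-Dw_j|\le\eta_j\}.$$
Suppose that all these sets are null. Then the second alternative in (3.8) occurs, up to a null set, only where $a_j\le1+3d$. There $b_j\le1+6d$ by (3.4). Thus $|Du|\le q^l(1+6d)$ a.e., and (3.3) gives $L(u)\le q^l$, a contradiction.

Let $i$ be the least index in $I$ for which $E_i$ has positive measure, and consider (3.8) on $W_i$.

- The first alternative implies $|Du|\le q^la_i$, by the definition of $W_i$.
- The second alternative with $j>i$ implies $|Du|\le q^lb_j\le q^la_i$.
- The second alternative with $j<i$ occurs on a null set, because $W_i\subset W_j$.

Proposition 2.8 therefore applies on $W_i$. Since $E_i$ has positive measure, $|Du-Dw_i|\le\eta_i$ a.e. in $W_i$. By Lemma 3.3, $u\in\mathcal E_i$. This proves (3.7).

*Step 5. Conclusion.* If $u$ is constant, $F(u)=G(u)=0$. Otherwise there are indices $i_h\to\infty$ with $v_{i_h}\to u$ and $\lambda_{i_h}\to G(u)$. Then $w_{i_h}\to u$ and $F(w_{i_h})\le\lambda_{i_h}$. Hence $\overline F\le G$.

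Now let $u\notin\bigcup_i\mathcal E_i$, and let $u_h\to u$ with $F(u_h)\le\lambda$. We must show that $G(u)\le\lambda$. If $\beta L(u_h)\le\lambda$ for infinitely many $h$, then $G(u)\le\beta L(u)\le\lambda$.

Otherwise (3.7) gives, for large $h$, indices $i_h$ with $u_h\in\mathcal E_{i_h}$ and $\lambda_{i_h}\le\lambda$. Each $\mathcal E_i$ is closed, so $i_h\to\infty$. Consequently $v_{i_h}+c_h\to u$ for suitable constants $c_h$, and
$$G(u)\le\liminf_hG(v_{i_h})\le\lambda .\qquad\square$$

## 4 Examples and Counterexamples

Let $\mathcal K\subset X$ be any closed set which is invariant under addition of constants. Then
$$G_{\mathcal K}(u)=\begin{cases}\alpha L(u)&\text{if }u\in\mathcal K,\\ \beta L(u)&\text{otherwise}\end{cases}$$
satisfies **(HG)**. For instance, $\mathcal K$ may consist of the harmonic maps, or of the maps which are constant on $\partial\Omega$. Two other choices clarify the scope of our results.

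**Example 1.** Let $\mathcal K$ be the set of affine maps. No supremal functional agrees with $G_{\mathcal K}$ on smooth maps.

Indeed, suppose that a supremand $g$ represents such a functional. Testing with affine maps gives $g(x,\xi)\le\alpha|\xi|$ for a.e. $(x,\xi)$. Take a smooth nonaffine $u$. By Fubini's theorem, for a.e. $\zeta\in\mathbb M$ the nonaffine map $u+\zeta x$ has energy at most $\alpha L(u+\zeta x)$. This is a contradiction.

So neither the Γ-limit in Theorem 3.1 nor the relaxed functional in Theorem 3.2 is supremal in this case.

**Example 2.** Let the hyperplane $\{x_1=b\}$ meet $\Omega$, and put
$$u^\pm(x)=\pm(x_1-b)e_1,\qquad u^0(x)=|x_1-b|\,e_1 .$$
Let $\mathcal K=\{u^\pm+c:c\in\mathbb R^N\}$. Then $G_{\mathcal K}(u^\pm)=\alpha$ and $G_{\mathcal K}(u^0)=\beta$.

If $N=1$ or $n=1$, then $G_{\mathcal K}$ is not a Γ-limit of supremal functionals. Suppose it were, and take recovery sequences $u_k^\pm$ for $u^\pm$. If $N=1$, take their maximum. If $n=1$, join them at $b$ after adding a constant. In both cases we get $u_k\to u^0$ with $F_k(u_k)\le F_k(u_k^+)\vee F_k(u_k^-)\to\alpha$, which is impossible. So Theorem 3.1 needs both $n\ge2$ and $N\ge2$.

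In no dimension is $G_{\mathcal K}$ the relaxation of a supremal functional $F$ on the whole of $X$. If it were, then $F\ge G_{\mathcal K}$, and a recovery sequence for $u^\pm$ would eventually consist of maps $u^\pm+c_h$. This gives $F(u^\pm)=\alpha$, hence $F(u^0)\le\alpha$, a contradiction. So the exceptional set in Theorem 3.2 cannot be omitted.

**Counterexample to periodic homogenization.** Let $Y=(0,1)^n$. For a supremand $f$ on $\mathbb R^n\times\mathbb M$ which is $Y$-periodic in its first variable, set
$$F_\varepsilon(u)=\operatorname*{ess\,sup}_{x\in\Omega}f\Big(\frac x\varepsilon,Du(x)\Big).$$

**Theorem 4.1** *Let $n,N\ge2$ and $0<\alpha<\beta$. There is a $Y$-periodic, Lipschitz, level quasiconvex supremand $f$ satisfying* **(Hf)** *with the following property. For every bounded Lipschitz domain $\Omega$, there are $u\in X$ and sequences $\varepsilon_k,\varepsilon_k'\to0$ such that*
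$$\Gamma\text{-}\limsup_kF_{\varepsilon_k}(u)<\Gamma\text{-}\liminf_kF_{\varepsilon_k'}(u).$$
*In particular, $(F_\varepsilon)$ does not Γ-converge as $\varepsilon\to0$.*

The idea is to force maps of low energy to encode a tiling which distinguishes the powers of 2 from other lengths.

A *label* is a triple $(c,s,p)\in\{0,1,2\}\times\{0,1\}\times\{0,1\}$. A labelling of a box in $\mathbb Z^n$ is *admissible* if:

(i) $c$ depends only on $z_1$, and $s$ depends only on $z_2$;

(ii) $p(z)=0$ where $c(z)=0$, and $p(z)=s(z)$ where $c(z)=2$;

(iii) $p(z)\equiv p(z+e_1)+p(z+e_1+e_2)\pmod2$ whenever $c(z)\le1$ and these points lie in the box.

These rules can be checked separately on each unit cell. A *tile* is an admissible labelling $t$ of $\{0,1\}^n$. We write $c_t$ and $s_t$ for its values of $c$ and $s$ at the origin.

Number the labels from 1 to 12, and let $\iota_t(z)$ be the number of the label of $t$ at $z$. Put $Jy=y_1e_1+y_2e_2\in\mathbb R^N$ and
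$$\phi(y)=\big(1-\big|4|y|-1\big|\big)^+ .$$
Thus $\phi$ vanishes at $0$ and for $|y|\ge1/2$, and it equals 1 for $|y|=1/4$. For $y\in\overline Y$ define
$$v_t(y)=Jy+\tau\Big(c_ty_1+\sum_{z\in\{0,1\}^n}\iota_t(z)\,\phi(y-z)\Big)e_1+\tau s_ty_2\,e_2 .$$
Fix $\tau>0$ so small that $\alpha\max_tL(v_t)<\beta$. Then fix $\lambda_0,\lambda_1,r,\theta$ with
$$\alpha\max_tL(v_t)<\lambda_0<\lambda_1<\beta,\qquad r=\lambda_1/\beta,\qquad0<8\theta<\min\{\tau,1-r\}.$$

**Lemma 4.2** *There is a $Y$-periodic, Lipschitz, level quasiconvex $f$ satisfying* **(Hf)** *such that:*

*(a) for each tile $t$ there is a Lipschitz map $\tilde v_t$ on $\overline Y$ with $\tilde v_t=v_t$ on $\partial Y$ and $f(y,D\tilde v_t)\le\lambda_0$ a.e.;*

*(b) every Lipschitz map $U$ on $\overline Y$ with $f(y,DU)<\lambda_1$ a.e. is within uniform distance $\theta$ either of an $r$-Lipschitz map or of $v_t$ plus a constant, for some tile $t$.*

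**Proof.** Put $C=1+2\sqrt n\,\beta/\alpha$, and fix $0<\delta<1/2$ with $C\delta<\theta$. Let $Y_\delta=(\delta,1-\delta)^n$, and let $\chi\in C_c^\infty(Y,[0,1])$ equal 1 on $Y_\delta$.

Choose distinct numbers $\rho_t\in(L(v_t),\lambda_0/\alpha)$. Proposition 2.4 gives maps $w_t$ on $Y$ with $\sigma_2(Dw_t)=|Dw_t|=\rho_t$. We take them so close to $v_t$ that $\|w_t-v_t\|_\infty\le\delta$ and that
$$\tilde v_t:=\chi w_t+(1-\chi)v_t$$
satisfies $L(\tilde v_t)\le\lambda_0/\alpha$.

Let $\Gamma$ be the closure of the union of the graphs of the $Dw_t$. For $M\ge\alpha$ and $y\in\overline Y$ set
$$f_M(y,\xi)=\min\Big\{\beta|\xi|,\ \ \alpha|\xi|+M\operatorname{dist}(y,\mathbb R^n\setminus Y_\delta),\ \ \lambda_0+M\operatorname{dist}((y,\xi),\Gamma)\Big\}.$$
This function satisfies **(Hf)** and equals $\alpha|\xi|$ for $y\notin Y_\delta$. So its periodic extension is Lipschitz. It satisfies (a), and hence so does $\hat f_M$.

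Suppose that (b) fails for $\hat f_{M_h}$, where $M_h\to\infty$, with counterexamples $U_h$. We may assume $U_h\to U$ uniformly, and then $L(U)\le\beta/\alpha$. At each $y\in Y_\delta$, the second term in $f_{M_h}$ eventually exceeds $\lambda_1$. As in the proof of Theorem 3.1, we can apply Theorem 2.9 on $Y_\delta$. It shows that on $Y_\delta$ either $U$ is $r$-Lipschitz or $U-w_t$ is constant for some $t$.

Let $\pi$ be the nearest point projection onto $\overline{Y_\delta}$. On $\overline Y$, the map $U$ is then within $C\delta$ of the $r$-Lipschitz map $U\circ\pi$, or of $v_t$ plus a constant. This is a contradiction for large $h$. So $f=\hat f_M$ has the required properties for $M$ large. □

**Proof of Theorem 4.1.** Take $f$ from Lemma 4.2. Choose $x^0$ and $T>0$ with $x^0+[-4T,4T]^n\subset\Omega$. Define
$$u(x^0+x)=Jx+\tau\Phi(x_1)e_1+\tau\Psi(x_2)e_2,$$
where $\Phi(0)=\Psi(0)=0$ and:

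- $\Phi'$ equals $0$, $1$, $2$ on $(-\infty,0)$, $(0,T)$, $(T,\infty)$ respectively;
- $\Psi'$ is $T$-periodic, equal to 1 on $(0,T/2)$ and to 0 on $(T/2,T)$.

Put
$$m=2^k,\qquad\varepsilon_k=\frac Tm,\qquad\varepsilon_k'=\frac{3T}{2m}.$$
In each of the two cases we write $\varepsilon$ for the period, and $z^k$ for a point of $\mathbb Z^n$ nearest to $x^0/\varepsilon$. Let $S$ be the shift, $(Ss)(j)=s(j+1)$. Since $m$ is a power of 2,
$$(1+S)^m\equiv1+S^m\pmod2.\tag{4.1}$$

*Upper bound along $\varepsilon_k$.* Let $c(i)$ equal $0$ for $i\le0$, equal $1$ for $0<i<m$, and equal $2$ for $i\ge m$. Let $s$ be $m$-periodic, equal to 1 on $[0,m/2)$ and to 0 on $[m/2,m)$. Put
$$p(z)=\big((1+S)^{(m-z_1)^+}s\big)(z_2)\bmod2 .$$
By (4.1), $p(z)=0$ for $z_1\le0$. So $(c(z_1),s(z_2),p(z))$ is an admissible labelling of $\mathbb Z^n$. Let $\iota(z)$ be the number of its label at $z$, and define
$$V(y)=Jy+\tau\Big(\int_0^{y_1}c(\lfloor b\rfloor)\,db+\sum_{z\in\mathbb Z^n}\iota(z)\phi(y-z)\Big)e_1+\tau\Big(\int_0^{y_2}s(\lfloor b\rfloor)\,db\Big)e_2 .$$
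On each cell, $V$ is a translate of some $v_t$ plus a constant. Replace $v_t$ by $\tilde v_t$ in every cell, and call the resulting map $\tilde V$. Then
$$u_k(x)=\varepsilon\tilde V(x/\varepsilon-z^k)$$
converges uniformly to $u$, and $F_{\varepsilon_k}(u_k)\le\lambda_0$.

*Lower bound along $\varepsilon_k'$.* We show that the lower Γ-limit at $u$ is at least $\lambda_1$. Suppose instead that $u_k\to u$ and $F_{\varepsilon_k'}(u_k)<\lambda_1$ along a subsequence. For large $k$, consider
$$U(y)=\varepsilon^{-1}u_k\big(\varepsilon(y+z^k)\big),\qquad y\in[-2m,2m]^n .$$
Lemma 4.2(b) applies in each cell. Call a cell *blank* if the first alternative holds there. Otherwise assign to the cell a tile $t$ given by the second alternative.

In a blank cell, the increment of $U$ along any edge has norm at most $r+2\theta<1-2\theta$. In a cell with tile $t$, the increments along edges in the directions $e_1$ and $e_2$ are within $2\theta$ of
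$$(1+\tau c_t)e_1\qquad\text{and}\qquad(1+\tau s_t)e_2\tag{4.2}$$
respectively. Every face contains an edge in one of these two directions. Hence either all cells are blank or none is. Since $u_k\to u$, we have $|U(me_1)-U(0)|\ge m(1-o(1))$. So no cell is blank.

Let $[z,z+e]$ be an edge of a cell, where $e$ is plus or minus a coordinate vector. Then
$$U(z+e/4)-\tfrac34U(z)-\tfrac14U(z+e)$$
is within $2\theta$ of $\tau\iota e_1$, where $\iota$ is the number of the label which the tile of that cell gives to $z$. Since $4\theta<\tau$, cells with a common face give the same labels to the vertices of that face. We therefore obtain an admissible labelling of the whole box.

Sum the increments (4.2) along the first two coordinate axes, and use $u_k\to u$ and $2\theta/\tau<1/4$. On any interval $[i',i'')$ in the box of length at least $m/8$, we find:

- the mean of $c$ is within $1/4+o(1)$ of the mean of $\Phi'$ on $(\varepsilon i',\varepsilon i'')$;
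- the mean of $s$ is within $1/4+o(1)$ of the mean of $\Psi'$ on $(\varepsilon i',\varepsilon i'')$.

Recall that $\varepsilon m=3T/2$. It follows that $c(i_0)=0$ for some $i_0\in[-m/8,0)$, and that $c$ takes the value 2 somewhere in $[3m/4,7m/8)$. Let $i_1$ be the first index after $i_0$ with $c(i_1)=2$. Then $i_1-i_0<m$.

Rules (ii) and (iii), used in the plane of the first two coordinates, give
$$\big((1+S)^{i_1-i_0}s\big)(j)\equiv0\pmod2\qquad\text{for }-2m\le j\le2m-(i_1-i_0).$$
Apply $(1+S)^{m-(i_1-i_0)}$ and use (4.1). We obtain $s(j+m)=s(j)$ for $|j|\le m$. In particular, $s$ has the same mean on $[0,m/4)$ and on $[m,5m/4)$.

However, $\Psi'=1$ on $(0,3T/8)$ and $\Psi'=0$ on $(3T/2,15T/8)$. So the first mean is at least $3/4-o(1)$, while the second is at most $1/4+o(1)$. This contradiction shows that
$$\Gamma\text{-}\limsup_kF_{\varepsilon_k}(u)\le\lambda_0<\lambda_1\le\Gamma\text{-}\liminf_kF_{\varepsilon_k'}(u).\qquad\square$$

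**Remark 4.3** Each $F_\varepsilon$ in Theorem 4.1 is coercive and, by Proposition 2.2, lower semicontinuous. Thus the convexity of the sublevel sets assumed in the homogenization theorem of [10] cannot be weakened to quasiconvexity, even for Lipschitz supremands with arbitrarily small contrast.
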